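# Convergence of the Gauss–Seidel Method for EPECs Is Undecidable, Even under Perturbation of the Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask on which equilibrium problems with equilibrium constraints (EPECs) the nonlinear Gauss–Seidel method converges. From any Turing machine we compute a radius $\varepsilon>0$ and an EPEC with quadratic objectives, box strategy sets and two shared linear complementarity conditions. Let the objectives and complementarity functions be perturbed arbitrarily by at most $\varepsilon$ in the $C^2$ norm, with the boxes kept fixed. The resulting EPEC has exactly one local equilibrium, and it satisfies MPEC-LICQ and strict complementarity. If the machine halts on all inputs, the method with exact subproblem solutions reaches this equilibrium from every interior starting point. Otherwise it fails to converge from an open set of starting points. Consequently, every sufficient condition for global convergence that an algorithm can verify misses a whole neighborhood of problems on which the method converges. The number of leaders grows with the machine.

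## 1 Introduction

In an EPEC, each of several leaders solves a *mathematical program with equilibrium constraints* (MPEC) that depends on the decisions of the others. Such models are common in electricity markets [12, 13]. They are usually solved by the nonlinear Gauss–Seidel method, in which the leaders re-optimize in turn until nobody moves.

Su [18] compared this method with the Jacobi method and with a sequential complementarity algorithm. His convergence theorems describe the limit of the iterates, assuming that it exists. On his ten random problems, the Jacobi method cycled nine times and the Gauss–Seidel method never did. This leaves the basic question of when the Gauss–Seidel method converges. Guarantees are known under special structure, such as a potential [10], but general criteria are lacking even for generalized Nash games [9].

We prove that no algorithm can answer this question, and that the obstruction is not confined to exceptional data. Theorem 4.5 reduces the question "does a Turing machine halt on every input?" to convergence of the method from all interior starting points. The answer is the same throughout a $C^2$ neighborhood of the objectives and equilibrium constraints, and every problem in that neighborhood has a unique, nondegenerate equilibrium. The strategy boxes are not perturbed, the subproblems are solved exactly, and the number of leaders is not bounded.

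The source of this stability is that the equilibrium constraint is *shared*. Suppose one leader stops on a kink of the follower's response. If the next leader's optimum lies on the same kink and on the coordinate axis it already occupies, then it does not move at all. Perturbing the data moves the kink but preserves this identity. Leaders can therefore store arbitrarily small numbers without error.

The closest earlier results are the following.

- Global convergence is undecidable for piecewise affine maps with exact coefficients [3]. For generalized Collatz maps it is $\Pi^0_2$-complete [15].
- Undecidability is known for asynchronous best responses [8] and for replicator dynamics [1]. Block Gauss–Seidel minimization need not converge effectively [4].
- Non-computability can survive small perturbations on an *unbounded* state space [11]. On a compact state space, robustness against uniform noise in the iteration leads to decidability [2, 5]. See [7] for further obstructions in smooth dynamics.
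- Existence of equilibria in games among Stackelberg leaders is $\Sigma_2^p$-hard [6]. In our problems the equilibrium is known in advance.

Our state space is compact, and we perturb the data of the game rather than the iterates. We borrow two ideas. Restarting a simulation under a growing clock is standard in work on global convergence [3, 15]. Measuring the distance to an invariant subspace on a logarithmic scale is standard for heteroclinic cycles [14].

Section 2 fixes the setting. Section 3 shows how to compute reliably with registers whose steps have unknown sizes. Section 4 realizes these registers in an EPEC and proves the main theorem. Section 5 draws the consequences for convergence theory.

We write $\chi_i$ for a unit coordinate vector and $\mathbf 1$ for the all-ones vector. Logarithms have base 2. Constants in $O(\cdot)$ depend only on the register program under discussion. They come from elementary estimates and can be computed from that program.

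## 2 Preliminaries on EPECs and Counter Machines

We use Su's formulation with shared variables $y$. For $k=1,\dots,K$, leader $k$ solves

$$
\begin{array}{ll}
\text{minimize}_{(x^k,y)} & f^k(x^k,y;x^{-k})\\
\text{subject to} & x^k\in X^k,\quad y\in Y,\\
& 0\le G(x,y)\perp H(x,y)\ge 0,
\end{array}\tag{1}
$$

where $X^k$ and $Y$ are compact boxes. Put $X=\prod_k X^k$. A point $(x,y)$ is a *(local) equilibrium* if $(x^k,y)$ is a (local) minimizer of (1) for every $k$. The EPEC is *linear-quadratic* if the $f^k$ are quadratic, $G$ and $H$ are affine, and all coefficients and bounds are rational.

**Definition 2.1.** An *$\varepsilon$-perturbation* of (1) has the same boxes and has $C^2$ functions $\tilde f^k,\tilde G,\tilde H$ in place of $f^k,G,H$. The differences, and all their first and second partial derivatives, are at most $\varepsilon$ in absolute value on $X\times Y$.

In particular, all coefficients of a linear-quadratic problem's functions may be changed, including the zero ones.

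**Definition 2.2.** In one *round* of the Gauss–Seidel method, leaders $1,\dots,K$ in turn replace $x^k$ by the $x^k$-part of a local minimizer of (1), using the latest $x^{-k}$. Any choice of local minimizers is allowed, so global solves are included. The resulting iterates form a *GS sequence*. The EPEC is called

(a) *GS-convergent* if every GS sequence starting in the interior of $X$ becomes constant at an equilibrium;

(b) *GS-divergent* if there is a nonempty open set of starting points from which no GS sequence converges.

A *counter machine* has finitely many nonnegative integer counters, initially zero. Each instruction either increments a counter, or branches on whether a counter is zero and decrements it if it is not. A Turing machine is *total* if it halts on every input.

**Theorem 2.3 ([16, 17]).** Counter machines can effectively simulate Turing machines. The set of total Turing machines is $\Pi^0_2$-complete. In particular, neither it nor its complement is recursively enumerable.

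Given a Turing machine $\mathcal M$, let $\mathcal C$ be a counter machine that never stops and simulates $\mathcal M$ on the inputs $0,1,2,\dots$ in turn. Whenever one of these computations halts, $\mathcal C$ executes a *marked* instruction. This happens infinitely often exactly when $\mathcal M$ is total.

## 3 Register Programs with Inexact Steps

This section describes the computations that survive perturbation of an EPEC, and shows that they suffice to simulate $\mathcal C$.

**Definition 3.1.** A *register program* has registers $1,\dots,p$ and finitely many lines. Each line is one of the following:

- `halt`;
- `up`$(j)$ or `down`$(j)$, with one successor line;
- `test`$(j)$, with a successor line for each of the answers *large* and *small*.

No line is its own successor, and the first line is a test. A line `up`$(j)$ is entered only through the answer *small* of a `test`$(j)$.

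Register $j$ holds a value $a_j\in(0,1]$. Its *depth* is $L_j=-\log a_j$.

**Definition 3.2.** A *$\delta$-execution* starts with arbitrary depths at any line that is not an `up`. It follows the program until it reaches `halt`, if ever. Each line $\ell$ has a *rate* $r_\ell\in[1-\delta,1+\delta]$, fixed during the execution, and the following rules apply.

(a) At line $\ell$, `down`$(j)$ adds $r_\ell+\xi$ to $L_j$, and `up`$(j)$ subtracts $r_\ell+\xi$. The error $\xi$ may vary from step to step and satisfies $|\xi|\le\delta(a_1+\dots+a_p)$.

(b) `test`$(j)$ may answer *large* only if $L_j\le5$, and *small* only if $L_j\ge3$.

(c) No other depth changes.

We assume $(p+1)\delta\le1/20$, so every step has size between $0.95$ and $1.05$. Different lines have unrelated rates, so an `up` does not undo a `down`, and a depth cannot serve directly as a counter.

Call a register *exposed* if its depth is at most 5. Our basic loop, with *source* $s$ and *targets* $t_1,\dots,t_n$, is

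> $\operatorname{pour}(s;t_1^{k_1},\dots,t_n^{k_n})$: while `test`$(s)$ answers *small*, execute `up`$(s)$ once and `down`$(t_i)$ exactly $k_i$ times for each $i$.

All other registers are *idle*. A pour without targets is written $\operatorname{raise}(s)$. If $s$ starts at depth $L$, the loop leaves $s$ exposed after $N$ iterations, where

$$N=(1+O(\delta))L+O(1),\qquad t_i\text{ gains depth }(1+O(\delta))k_iN. \tag{2}$$

When the same lines are used repeatedly, the relative error is almost the same each time.

**Lemma 3.3.** Let $M$ be large and $\delta$ small. Consider a pour that occupies fixed lines and has a target $t$ with exponent $k$. There is a number $\mu=\log k+O(\delta)$, depending only on the rates of these lines, with the following property. If the loop starts with $t$ exposed and the source at depth $L\ge M$, then $t$ ends at a depth $L'$ with

$$\log (L'/L)=\mu+O(1/L+\delta\kappa), \tag{3}$$

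where $\kappa$ is the sum of the values of the idle registers.

*Proof.* During the $\nu$-th of the $N$ iterations, the source has depth at least $0.95(N-\nu)$, and every target has depth at least $0.95(\nu-1)$. Summing geometric series, all the errors $|\xi|$ in the loop add up to $O(\delta(1+N\kappa))$.

Let $r$ be the rate of the `up` line, and $r'$ the sum of the rates of the $k$ lines `down`$(t)$. Then

$$L=Nr+O(1+\delta N\kappa),\qquad L'=Nr'+O(1+\delta N\kappa).$$

Take $\mu=\log(r'/r)$. □

We now build the program for $\mathcal C$. It has registers $P_i,Q_i$ for each counter $i$, further registers $Z,T,U,V,B,I,I'$, and the flags introduced below. Counter $i$ will be stored in the ratio of the depths of $P_i$ and $Q_i$.

**Passes.** For each counter $i$ and $\tau\in\{0,1\}$, with $k=4^{1+\tau}$, define

$$
\begin{aligned}
\pi_1^i&=\operatorname{pour}(P_i;\,Z^2,T,U,V),\\
\pi_2^{i,\tau}&=\operatorname{pour}(Q_i;\,P_i^{k},T,U^{k}),\\
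\pi_3^i&=\operatorname{pour}(Z;\,Q_i^2,T,V^4).
\end{aligned}
$$

The first target is the *main* target. Each pass appears only once in the program text, so it always runs at the same rates.

**Calls.** A pass is used as a subroutine, and the return address is kept in very small registers. Each place $\rho$ where a pass is called has its own *flag* register $F_\rho$. The call consists of four steps.

1. Perform a *tick*, defined below.
2. Raise all flags. Then pour from $T$ into all flags, with exponent 1 for $F_\rho$ and exponent 2 for the others.
3. Jump to the pass.
4. Every pass exits to one common *return loop*, which tests the flags cyclically. On *small* it applies `up` to that flag. On *large* it jumps to the line after the call that owns the flag.

**Sweeps.** A *reflection of type $\tau$* of counter $i$ is the sequence

$$\text{call }\pi_1^i;\quad \operatorname{raise}(U);\quad \text{call }\pi_2^{i,\tau};\quad \operatorname{raise}(V);\quad \text{call }\pi_3^i .$$

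For $d\in\{1,0,-1\}$, the *sweep* $(i,d)$ first applies two reflections of type 0 to every counter other than $i$. It then applies to counter $i$ two reflections of types $(0,1)$, $(0,0)$ or $(1,0)$, for $d=1,0,-1$ respectively.

The sweep ends with a *race*, which tests $U$ and $V$ alternately and applies `up` after each answer *small*. The race reports "zero" if $U$ is the first to answer *large*, and "positive" if $V$ is.

An increment of $\mathcal C$ is translated into the sweep $(i,1)$. A conditional decrement becomes the sweep $(i,0)$, followed by the sweep $(i,-1)$ if the report is "positive".

**The whole program.** It contains two copies of this translation, called *mute* and *listening*. In the listening copy, marked instructions are replaced by `halt`. The ticks are as follows.

- A mute tick tests $I$. On *small* it executes `up`$(I)$. On *large* it jumps to the corresponding tick of the listening copy.
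- A listening tick tests $I'$. On *small* it executes `up`$(I')$ and `down`$(I)$. On *large* it jumps to the initialization.

The *initialization* begins at the first line. It raises every register except $B$, and then executes

$$\operatorname{pour}\big(B;\ P_i^8,Q_i^8\ (\text{all } i),\,T^8,U^8,I^8,(I')^{80}\big);\quad \operatorname{pour}(U;B);\quad \texttt{down}(B). \tag{4}$$

It then jumps to the start of the mute copy.

A *run* lasts from the start of one initialization to the start of the next. A *signal time* is the number of calls that precede an execution of a marked instruction when $\mathcal C$ is simulated correctly. There are infinitely many signal times exactly when $\mathcal M$ is total.

**Lemma 3.4.** One can compute an integer $M$ and a rational $\delta>0$ such that the following holds in every $\delta$-execution. If a run starts with $B$ at depth $\Lambda\ge M$, then

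(i) all its returns and races are correct, so it simulates an initial part of the computation of $\mathcal C$;

(ii) it halts if some signal time lies in $[9\Lambda,80\Lambda]$, and it halts only if some signal time is at least $7\Lambda$;

(iii) if it does not halt, the next run starts with the depth of $B$ in $[7\Lambda,8.5\Lambda]$.

*Proof.* Write $\approx$ for equality up to a factor $1+O(\delta+1/M)$. By (2), after the initialization $P_i,Q_i,T,I,B$ have depth $\approx8\Lambda$, the register $I'$ has depth $\approx80\Lambda$, and $Z$ is exposed.

*Returns.* We use induction over the calls. A reflection moves the two depths stored for a counter along $P_i\to Z\to Q_i$ and $Q_i\to P_i$. Each main target is exposed when its pass begins, because it was the source of the preceding pass or was raised in the initialization. By (2), every move multiplies the stored depth by at least $1.9$. Hence all stored depths are at least $7\Lambda$.

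At the start of each call, $T$ has depth at least $6\Lambda$, either from the initialization or as a target of the preceding pass. The pour in step 2 therefore makes $N\ge5\Lambda$ iterations. It leaves $F_\rho$ at depth $\approx N$ and the other flags at depth $\approx2N$. The flags are idle during the pass, so $F_\rho$ is the first to answer *large*, and the return is correct.

It follows that, unless it halts earlier, the run makes $\approx8\Lambda$ mute calls and then $\approx80\Lambda$ listening calls.

*Total error.* In every pass, each idle register other than $I$ and $I'$ has depth at least $\Lambda$. Indeed, such a register is $B$, a flag, a register holding a stored depth, $V$ during $\pi_2$, or $U$ during $\pi_3$. In the last two cases it was a target of the preceding pass.

Over successive passes, the value of $I$ first grows and then decays geometrically. The register $I'$ has depth at least $\Lambda$ during the mute calls, and afterwards its value grows geometrically. There are $O(\Lambda)$ passes, so the numbers $\kappa$ in (3) add up to $O(1+\Lambda2^{-\Lambda})=O(1)$.

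The stored depths grow geometrically, so the terms $1/L$ add up to $O(1/\Lambda)$. Thus the errors in (3) for the main targets, summed over the whole run, are $O(\delta+1/M)$.

*Counters.* Between reflections put $D_i=\log(L_{P_i}/L_{Q_i})$. Initially $D_i=O(\delta+1/M)$. Up to the errors just bounded, a reflection of type $\tau$ replaces $D_i$ by $\omega_{i,\tau}-D_i$, where

$$\omega_{i,\tau}=\mu(\pi_2^{i,\tau})-\mu(\pi_1^i)-\mu(\pi_3^i)=2\tau+O(\delta)$$

is a constant of the execution. Two reflections of types $(\tau,\tau')$ therefore add $\omega_{i,\tau'}-\omega_{i,\tau}$ to $D_i$. Put $\Delta_i=\omega_{i,1}-\omega_{i,0}=2+O(\delta)$. After every sweep,

$$D_i=n_i\Delta_i+O(\delta+1/M), \tag{5}$$

where $n_i$ is the sum of the increments $d$ applied so far to counter $i$. The error in (5) does not grow with the number of sweeps.

*Races.* In the last reflection of a sweep $(i,d)$, both $U$ and $P_i$ enter $\pi_2$ exposed, and they have the same exponent. Both $V$ and $Q_i$ enter $\pi_3$ exposed, and $V$ has twice the exponent of $Q_i$. Hence

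$$L_U/L_V\approx2^{D_i-1}$$

when the race begins. Choose $M$ large and $\delta$ small. By (5), this ratio is less than $2/3$ if $n_i=0$ and greater than $3/2$ if $n_i\ge1$. Both depths are at least $\Lambda$, so the report is correct. By induction, $n_i$ is the true value of the counter. This proves (i).

The run halts exactly when a marked instruction follows a listening call. Together with the count of calls, this gives (ii). Finally, $B$ is unchanged outside the initialization, which gives (iii). □

**Theorem 3.5.** Let $M$ and $\delta$ be as in Lemma 3.4.

(i) If $\mathcal M$ is total, every $\delta$-execution halts.

(ii) Otherwise there is $\Lambda_0$ such that no $\delta$-execution starting at the first line with $L_B\ge\Lambda_0$ halts.

*Proof.* (ii) There are finitely many signal times. Choose $\Lambda_0\ge M$ larger than all of them, and apply Lemma 3.4 to the successive runs.

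(i) Suppose an execution does not halt. It may start anywhere, and its early returns and races may be wrong. Nevertheless every pour, race and return loop ends. Each keeps lowering a depth by at least $0.95$, and must exit once that depth is below 3. Hence the execution makes infinitely many ticks.

Outside the initialization nothing increases $L_{I'}$, so only finitely many listening ticks can occur before the next initialization. Then $L_I$ increases only finitely often, so the same holds for mute ticks. There are therefore infinitely many runs.

Each run increases $L_B$ by at least $0.95$. To see this, suppose the first pour in (4) makes $N\ge1$ iterations. Then $B$ loses depth at most $1.05N$, and $U$ reaches depth at least $7.6N$. The second pour makes at least $(7.6N-5)/1.05\ge2N$ iterations and returns at least $1.9N$ to $B$. If $N=0$, then $B$ loses nothing. In both cases the final `down` adds at least $0.95$.

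Some run thus starts with $\Lambda\ge M$. By Lemma 3.4(iii), the intervals $[9\Lambda,80\Lambda]$ of this run and the later runs cover a half-line. One of them contains a signal time, contradicting Lemma 3.4(ii). □

## 4 EPECs That Execute Register Programs

### 4.1 Formulation and best responses

Fix a register program with $p$ registers. We describe it by a directed graph. There is a vertex for each line other than `halt`, a middle vertex for each `up` or `down` line, and two entry vertices. Each edge $e$ has a *row* $i(e)\in\{1,2\}$ and a *label* $j(e)\in\{0,\dots,p\}$.

| Line | Edges | (row, label) |
|---|---|---|
| `up`$(j)$ | two consecutive edges through the middle vertex | $(1,j)$, then $(2,0)$ |
| `down`$(j)$ | two consecutive edges through the middle vertex | $(2,j)$, then $(1,0)$ |
| `test`$(j)$ | one edge for each answer | $(1,0)$ |
| entry | a path $e_0,e_1$ from the entry vertices to the first line | $(1,0)$ |

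An edge that leads to `halt` has no head. The graph has no loops.

There are $K=p+3$ leaders.

- Leader 1 chooses $u_v\in[0,1]$ for each vertex $v$, and $\beta\in[0,1]^p$.
- Leader 2 chooses $c_e\in[0,1]$ for each edge $e$.
- Leader 3 chooses $\sigma\in[0,8p]$.
- Leader $3+j$ chooses $z_j=(a_j,b_j)\in[0,1]^2$.

For $i=1,2$, let

$$\varphi_i(x)=\sigma+\sum_{j=1}^p(a_j+i\,b_j)-16p+12p\sum_{i(e)=i}c_e .$$

The shared constraint has $G=y$ and $H=y-\varphi(x)$, so the follower's response is $y_i=\max(0,\varphi_i(x))$. Take $Y=[-R,R]^2$ with $R=1+\max_X\|\varphi\|_\infty$. The objectives are

$$
\begin{aligned}
f^1&=\sum_v u_v\Big[\tfrac12-\!\!\sum_{\mathrm{head}(e)=v}\!\!c_e+\!\!\sum_{\mathrm{head}(e)\ne v}\!\!c_e\Big]+\sum_j\beta_j\Big[\tfrac1{16}-a_j-b_j\Big]\\
&\qquad+\tfrac1{64}\sum_vu_v(1-u_v)+\tfrac1{64}\sum_j\beta_j(1-\beta_j)-y_1-y_2,\\
f^2&=\sum_ec_e\Big[\tfrac12-u_{\mathrm{tail}(e)}+g_e(\beta)\Big],\\
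f^3&=\Big[1-2\sum_ec_e\Big]\sigma+2(y_1+y_2),\\
f^{3+j}&=\Big[1-2\sum_{j(e)\ne j}c_e\Big]a_j+\Big[1-2\sum_{j(e)=j}c_e\Big]b_j+2(y_1+y_2).
\end{aligned}\tag{6}
$$

Here $g_e=1-\beta_j$ on the *large* edge of a `test`$(j)$, $g_e=\beta_j$ on its *small* edge, and $g_e=0$ on all other edges. Headless edges are included in the sums over $\mathrm{head}(e)\neq v$. We call each expression in square brackets the *coefficient* of the variable it multiplies.

This EPEC is linear-quadratic. For the rest of the section, fix an $\varepsilon$-perturbation of it, with $\varepsilon$ small enough for the estimates below.

For $S\subseteq\{1,2\}$, consider the equations $\tilde H_i=0$ for $i\in S$ and $\tilde G_i=0$ for $i\notin S$. By the contraction principle and the implicit function theorem, they have a unique solution $y^S(x)\in Y$. It is $O(\varepsilon)$-close in $C^2$ to the affine map with components $\varphi_i(x)$ for $i\in S$ and $0$ for $i\notin S$. Define

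$$\psi_i(x)=-\tilde H_i(x,y^\emptyset(x)).$$

Then $\psi_i$ is $O(\varepsilon)$-close to $\varphi_i$ in $C^2$. Its zero set is the perturbed kink, and it is the same for all leaders.

**Lemma 4.1.**

(i) For each $x\in X$ the perturbed complementarity system has exactly one solution $y(x)\in Y$. It lies in the interior of $Y$ and is Lipschitz in $x$ with constant $O(1)$. Leader $k$ therefore minimizes $\Phi^k(x)=\tilde f^k(x,y(x))$ over $X^k$.

(ii) $\Phi^1$ is strictly concave in each variable of leader 1. Its one-sided derivatives in that variable differ from the variable's coefficient by at most $1/32$.

(iii) If $c=0$, then $y(x)=y^\emptyset(x)$. If $c=\chi_e$ and $i=i(e)$, then $y(x)=y^\emptyset(x)$ where $\psi_i\le0$, and $y(x)=y^{\{i\}}(x)$ where $\psi_i\ge0$.

*Proof.* (i) The system $\min(\tilde G,\tilde H)=0$ is equivalent to

$$y=\max\big(G-\tilde G,\ \varphi+H-\tilde H\big). \tag{7}$$

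The right side maps $Y$ into its interior. It is $2\varepsilon$-Lipschitz in $y$ in the maximum norm, and $O(1)$-Lipschitz in $x$.

(ii) Put $\Phi_S(x)=\tilde f^1(x,y^S(x))$. Let $w\ge0$ be the vector of the two functions defining $y^S$, evaluated at $(x,y(x))$. By the mean value theorem, $y(x)-y^S(x)$ is the image of $w$ under a matrix within $O(\varepsilon)$ of the identity. Hence

$$\Phi^1(x)-\Phi_S(x)=(-\mathbf 1+O(\varepsilon))^{\mathrm T}w\le0 .$$

Equality holds for some $S$, so $\Phi^1=\min_S\Phi_S$. The map $\varphi$ does not depend on $(u,\beta)$. In each variable of leader 1, every $\Phi_S$ therefore has second derivative $-1/32+O(\varepsilon)$, and first derivative within $1/64+O(\varepsilon)$ of the coefficient. Both claims pass to the minimum.

(iii) If $c_e=0$ for all edges in row $l$, then $\varphi_l\le-5p$. By (7), this forces $\tilde G_l=0$ and $\tilde H_l>0$ at $y(x)$. This settles the case $c=0$.

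For $c=\chi_e$ it leaves the candidates $y^\emptyset$ and $y^{\{i\}}$. The first solves the system exactly when $\psi_i\le0$, and the two coincide when $\psi_i=0$. □

**Lemma 4.2.** All local minimizers of the leaders' problems have the following properties.

(a) Leader 1 chooses a 0–1 vector $(u,\beta)$, and $u$ has at most one nonzero entry. It chooses $\beta_j=1$ only if $a_j+b_j\ge1/32$, and $\beta_j=0$ only if $a_j+b_j\le1/8$. If $\|c-\chi_e\|_1\le1/4$, then $u=\chi_{\mathrm{head}(e)}$. If instead $\|c\|_1\le1/4$, or if this edge $e$ has no head, then $u=0$.

(b) Let $(u,\beta)$ be as in (a). If $u=0$, leader 2 chooses $c=0$. If $u=\chi_v$, it chooses $c=\chi_e$ for the edge $e$ leaving $v$. At a `test`$(j)$, this is the *large* edge if $\beta_j=1$ and the *small* edge otherwise.

(c) If $c=0$, leaders $3,\dots,K$ choose 0.

(d) If $c=\chi_e$ and $i=i(e)$, leader 3 chooses the unique $\sigma$ with $\psi_i=0$. Leader $3+j$ chooses a point on the $b_j$-axis if $j(e)=j$, and on the $a_j$-axis otherwise. Provided that $\psi_i\le0$ at $z_j=0$, this is the largest point of that axis in $[0,1]^2$ with $\psi_i\le0$.

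*Proof.* (a) By Lemma 4.1(ii), each variable is 0 or 1. It can be 1 only if its coefficient is at most $1/32$, and 0 only if its coefficient is at least $-1/32$. In particular, $u_v=1$ requires the edges with head $v$ to carry more than half of $\sum_ec_e$, which is possible for only one $v$. The other statements follow by inspecting the coefficients.

(b) The function $\Phi^2-f^2$ is $O(\varepsilon)$-Lipschitz. The stated edge has coefficient $-1/2$, and all other edges have coefficient at least $1/2$.

(c) By Lemma 4.1(iii), all slopes are $1+O(\varepsilon)$.

(d) The function $\psi_i$ is strictly increasing in $\sigma$, $a_j$ and $b_j$. Use Lemma 4.1(iii). A variable with coefficient $+1$ has slope at least $1-O(\varepsilon)$ everywhere, so it is set to 0. A variable with coefficient $-1$ has slope $-1+O(\varepsilon)$ where $\psi_i<0$, and slope at least $1-O(\varepsilon)$ where $\psi_i>0$. Finally, $\varphi_i\le-p$ at $\sigma=0$ and $\varphi_i\ge4p$ at $\sigma=8p$, so leader 3's root exists. □

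**Lemma 4.3.** The only local equilibrium is $(0,y(0))$. It is an equilibrium, and MPEC-LICQ and strict complementarity hold there for every leader. The method reaches it in one round from all nearby points.

*Proof.* Suppose $u=\chi_v$ at a local equilibrium. Then $c=\chi_e$ with $\mathrm{tail}(e)=v$ by Lemma 4.2(b), and $\mathrm{head}(e)=v$ by Lemma 4.2(a). This is impossible, because the graph has no loops. Hence $u=0$, and Lemma 4.2 gives in turn $c=0$, $\sigma=0$, $z=0$ and $\beta=0$.

Conversely, at $x=0$ the only local minimizer of each leader is 0. By compactness it is the global minimizer. Lemma 4.2 also shows that one round leads from any nearby point to 0.

At $(0,y(0))$ we have $\tilde G=0$ and $\tilde H>0$. The active constraints are $\tilde G=0$ and the lower bounds on $x^k$. Their gradients are linearly independent because $\nabla_y\tilde G$ is nonsingular. □

### 4.2 The Gauss–Seidel iteration

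For $\Lambda>0$, let $\mathcal B_\Lambda$ be the set of interior points of $X$ with

$$\|c-\chi_{e_0}\|_1<\tfrac14,\qquad a_j,b_j<\tfrac14\ \text{ for all } j,\qquad a_B,b_B<2^{-\Lambda-2}.$$

This set is open and nonempty.

**Lemma 4.4.** There is a computable constant $C$ such that every GS sequence from an interior point either reaches 0 or, after finitely many rounds, carries out a $C\varepsilon$-execution of the program. If this execution halts, the sequence reaches 0. If it does not, consecutive iterates stay at distance at least 1.

From a point of $\mathcal B_\Lambda$, the execution begins after one round, at the first line, with $L_B\ge\Lambda$.

*Proof.* By Lemma 4.2, after leader 2's first move $c$ is either 0 or a unit vector. From then on it follows a path in the graph, one edge per round. If $c=0$ occurs, as it does after a headless edge, the next round ends at $x=0$. On an infinite path, $u$ is a different unit vector in consecutive rounds, which gives the distance claim.

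Consider a round with $c=\chi_e$, and write $\psi=\psi_{i(e)}$. Leader 3 makes $\psi=0$. Suppose that $\psi\le0$ and $z_j\ne0$ just before leader $3+j$ moves. Then $\psi<0$ at $z_j=0$, so by Lemma 4.2(d) both properties still hold after the move. Thus, from an interior start, all $z_j$ remain nonzero as long as $c\ne0$.

Every edge that enters the vertex of a line has label 0. After such an edge, $z_j=(a_j,0)$ with $0<a_j\le1$ for all $j$. The successor of an `up` line is never an `up` line. So within a few rounds the sequence either stops following the graph or is in this state at a line that is not an `up`. We let the execution begin there and check Definition 3.2.

*Registers that are not addressed.* Suppose $\psi=0$ before leader $3+j$ moves, and $z_j$ already lies on the prescribed axis. By Lemma 4.2(d), $z_j$ does not change, and $\psi$ remains 0. In particular, a test changes no register. Its answer obeys Definition 3.2(b) by Lemma 4.2(a).

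*The addressed register.* Suppose $\psi=0$, and $z_j$ moves between $(a,0)$ and $(0,b)$, in either direction. If the upper bound 1 does not interfere, then $\psi$ vanishes at both points. Subtracting the value of $\psi$ at $z_j=0$ gives

$$a\int_0^1\partial_{a_j}\psi\big|_{z_j=(ta,0)}\,dt=b\int_0^1\partial_{b_j}\psi\big|_{z_j=(0,tb)}\,dt. \tag{8}$$

Hence $a=(1+O(\varepsilon))\,i(e)\,b$. By the table in Section 4.1, the two rounds of an `up` multiply $a_j$ by $2+O(\varepsilon)$, and those of a `down` multiply it by $1/2+O(\varepsilon)$.

An `up` starts with $a_j\le1/8$, so in neither case does the upper bound interfere. The move therefore restores $\psi=0$, and the later leaders do not move either. This proves Definition 3.2(c).

*Rates.* Let $x_e$ be the point with $u=\chi_{\mathrm{tail}(e)}$, $\beta=0$, $c=\chi_e$, $z=0$, and $\sigma$ chosen so that $\psi(x_e)=0$. It depends only on $e$. Let $\alpha=a_1+\dots+a_p$ at the start of the instruction. All points in the integrals (8) are within $O(\alpha)$ of $x_e$, for three reasons:

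- the registers are $O(\alpha)$;
- $\beta_l=1$ requires $a_l+b_l\ge1/32$, so $\beta=O(\alpha)$;
- both values of $\sigma$ solve $\psi=0$, and $\partial_\sigma\psi=1+O(\varepsilon)$.

Since $\varphi$ is affine, the second derivatives of $\psi$ are $O(\varepsilon)$. Thus

$$\log\frac ba=\log\frac{\partial_{a_j}\psi(x_e)}{\partial_{b_j}\psi(x_e)}+O(\varepsilon\alpha).$$

Combine this estimate for the two edges of a line $\ell$. The depth changes by $\pm(r_\ell+\xi)$, where $r_\ell=1+O(\varepsilon)$ depends only on $\ell$, and $\xi=O(\varepsilon\alpha)$. This is Definition 3.2(a).

Finally, from a point of $\mathcal B_\Lambda$ the first round has $c=\chi_{e_1}$. As in (8), it replaces each $z_j$ by $\big((1+O(\varepsilon))(a_j+b_j),\,0\big)$. The execution then begins at the first line with $a_B<2^{-\Lambda}$. □

**Theorem 4.5.** From a Turing machine $\mathcal M$ one can compute a linear-quadratic EPEC $E_{\mathcal M}$ with two complementarity pairs, and a rational $\varepsilon_{\mathcal M}>0$, such that every $\varepsilon_{\mathcal M}$-perturbation of $E_{\mathcal M}$ has the following properties.

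(i) It has exactly one local equilibrium. This point is an equilibrium, satisfies MPEC-LICQ and strict complementarity, and is reached in one round from all nearby points.

(ii) If $\mathcal M$ is total, the perturbed EPEC is GS-convergent.

(iii) If $\mathcal M$ is not total, the perturbed EPEC is GS-divergent. The open set of starting points can be chosen independently of the perturbation.

*Proof.* Apply the construction (6) to the program of Section 3. Choose $\varepsilon_{\mathcal M}$ so small that Lemmas 4.1–4.4 hold and $C\varepsilon_{\mathcal M}\le\delta$, with $\delta$ from Lemma 3.4.

Part (i) is Lemma 4.3. Parts (ii) and (iii) follow from Lemma 4.4 and Theorem 3.5, using the open set $\mathcal B_{\Lambda_0}$ in (iii). □

## 5 Consequences for Convergence Theory

Theorems 2.3 and 4.5 give the following at once.

**Corollary 5.1.** Suppose we are given a linear-quadratic EPEC and a rational $\varepsilon>0$, with the promise that either all its $\varepsilon$-perturbations are GS-convergent or all are GS-divergent. Deciding which case holds is $\Pi^0_2$-hard, and so is undecidable.

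A convergence theorem usually supplies a sufficient condition with a checkable certificate, such as a contraction estimate or a potential function. The problems that have such a certificate form a recursively enumerable set. No such condition can cover even a dense subset of the convergent problems.

**Corollary 5.2.** Let $\mathcal S$ be a recursively enumerable set of linear-quadratic EPECs. Assume that on each member of $\mathcal S$, from almost every starting point, some GS sequence converges. Then there are a linear-quadratic EPEC $E$ and $\varepsilon>0$ such that all $\varepsilon$-perturbations of $E$ are GS-convergent, but none belongs to $\mathcal S$.

*Proof.* Whether a given linear-quadratic EPEC is an $\varepsilon_{\mathcal M}$-perturbation of $E_{\mathcal M}$ is a first-order statement about the reals, so it is decidable by Tarski's theorem. Hence the machines $\mathcal M$ for which $\mathcal S$ contains such a perturbation form a recursively enumerable set.

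By Theorem 4.5(iii), all these machines are total. By Theorem 2.3, some total machine is not among them. Apply Theorem 4.5(ii) to that machine. □

For example, $\mathcal S$ may be the set of problems whose global convergence is provable in a fixed sound, effectively axiomatized theory.

Su's algorithm reports failure after a prescribed number $J$ of rounds. There is no computable way to choose a sufficient $J$, even if the data are first perturbed at random.

**Corollary 5.3.** For every computable integer-valued function $J$ there are a linear-quadratic EPEC $E$, a rational $\varepsilon>0$ and a rational interior point $x^0$ with the following property. Every $\varepsilon$-perturbation of $E$ is GS-convergent, but each of its GS sequences from $x^0$ needs more than $J(E,\varepsilon,x^0)$ rounds to reach the equilibrium.

*Proof.* Consider machines $\mathcal M$ that ignore their input. For each, compute a rational point $x^0\in\mathcal B_M$, and put $J_{\mathcal M}=J(E_{\mathcal M},\varepsilon_{\mathcal M},x^0)$.

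By Lemmas 3.4 and 4.4, a GS sequence from $x^0$ reaches the equilibrium only after it has simulated $\mathcal C$ up to a marked instruction. Each simulated instruction takes at least one round.

If the claim were false, then for every halting $\mathcal M$ a marked instruction would occur within $J_{\mathcal M}$ steps of $\mathcal C$. This would decide the halting problem. □

## 6 Conclusions

Global convergence of the Gauss–Seidel method for EPECs has no algorithmic characterization. This remains true for linear-quadratic problems with two complementarity pairs and a unique nondegenerate equilibrium. It also remains true when the answer is known to be stable under small smooth perturbations of the objectives and the shared constraints. Convergence theorems for the method must therefore leave out open sets of problems on which it works.

The result has the following limits.

- The strategy boxes are fixed. We do not allow perturbations that make one leader's bounds depend on other variables.
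- The subproblems are solved exactly. In fixed-precision arithmetic the iteration has finitely many states, and the registers eventually underflow.
- Starting points on the boundary of $X$ are excluded, since a register equal to zero can keep a loop running forever.
- The number of leaders depends on the machine, and the proof uses the sequential order of their moves.

We do not know whether the theorem holds for two leaders, as in Su's test problems, or for the Jacobi method.
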